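\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Switching Off the Extra Step:\\ Optimal Schedulers for Stochastic Extragradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extra step of Stochastic Extragradient (SEG) damps the rotations of a game. On nonlinear games it also moves the point around which the iterates rotate. We determine how, and at what cost, it should be switched off before the run ends. On analytic convex-concave games with an error bound, the best pair of schedulers for $K$ iterations has a last-iterate mean squared error of exact order $(\log K\log\log K)^2/K$. This order is attained by a constant stepsize and an extra step that decays doubly exponentially. Negative or non-monotone extra steps cannot improve it. With $r$ derivatives instead of analyticity, the optimal error is $K^{-1+\Theta(1/r)}$. Knowing $K$ is essential: no scheduler that ignores the horizon beats $k^{-2/3}$, and this rate is attained with independent samples.
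\end{abstract}

\section{INTRODUCTION}

Consider the game
\[
\min_{x\in\R^d}\max_{y\in\R^d}\Big[f(x,y):=\frac1N\sum_{i=1}^N f_i(x,y)\Big],
\]
and write $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$, and $F=\frac1N\sum_iF_i$. The stochastic version of the Extragradient method \citep{korpelevich} is
\begin{equation}\label{eq:seg}
z_{k+1}=z_k-\eta_kF_{\gamma^1_k}\big(z_k-\rho_kF_{\gamma^2_k}(z_k)\big).
\end{equation}
The indices $\gamma^1_k,\gamma^2_k$ are uniform on $\{1,\dots,N\}$ and are drawn afresh at each iteration. They are either independent (\emph{independent samples}) or equal (\emph{same sample}).

\citet{compagnoni} modeled \eqref{eq:seg} by a stochastic differential equation (SDE) and solved it on quadratic games. Their solution is a rotation multiplied by an exponential decay. On bilinear games the decay is due entirely to the extra step $\rho$. For bilinear games with additive noise they derived conditions under which schedulers give convergence, and these conditions allow $\rho$ to remain constant.

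On nonlinear games, a constant $\rho$ is no longer enough. The mean direction of \eqref{eq:seg} is
\begin{equation}\label{eq:G}
G(z,\rho):=\E\,F_{\gamma^1}\big(z-\rho F_{\gamma^2}(z)\big),
\end{equation}
and its zero $b(\rho)$ is in general not the saddle point $z^*$. The displacement is typically of order $\rho^2$ for independent samples and of order $\rho$ for the same sample. So the extra step has to vanish eventually, and the damping vanishes with it. This leads to our question:
\begin{center}
\emph{How should the extra step be switched off, and what does switching it off cost?}
\end{center}
Balancing the displacement against the variance suggests that the cost is a power of $K$. We show that it is only polylogarithmic. A rotating trajectory follows a slowly moving center even when there is no damping. Therefore, the rotation itself can carry the iterates from $b(\rho)$ to $z^*$.

\paragraph{Contributions.} We study $\E\|z_K-z^*\|^2$ on convex-concave games with an error bound. All theorems concern the discrete algorithm \eqref{eq:seg}, without averaging or growing batches.
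\begin{itemize}
\item For a \textbf{known horizon} $K$, and for both sampling schemes:
\begin{enumerate}
\item We give an explicit scheduler with error $\bigO((\log K\log\log K)^2/K)$ on analytic games;
\item We prove a matching lower bound over all bounded schedulers, including the factor $\log\log K$;
\item If the $F_i$ have $r$ bounded derivatives, we place the optimal error between $K^{-1+c/r}$ and $K^{-1+1/(2r)}$, up to logarithms.
\end{enumerate}
\item For an \textbf{unknown horizon}, we give one analytic game on which no bounded scheduler achieves $o(k^{-2/3})$. We attain $\bigO(k^{-2/3})$ with independent samples.
\end{itemize}

\section{RELATED WORKS}

\paragraph{Last Iterate of SEG.} The closest result is due to \citet{hsieh}. With independent samples and two stepsizes, they prove the rate $\bigO(k^{-1/3})$ under an error bound, and $\bigO(1/k)$ when $F$ is affine. They need only a Lipschitz, variationally stable field. Our assumptions are stronger, but we know of no better guarantee for \eqref{eq:seg} on nonlinear games under them. The rate $\bigO(1/K)$ is available under quasi-strong monotonicity \citep{gorbunov}, which rules out undamped rotations. On bilinear games, \citet{li} obtain $\bigO(1/K)$ by averaging, and \citet{zhuang} prove last-iterate central limit theorems. \citet{yoon} show that same-sample SEG can diverge on a monotone problem even with two stepsizes. For that scheme we assume that every component is monotone. Other approaches change the algorithm, for instance through growing batches \citep{iusem} or Hessian-vector products \citep{loizou}.

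\paragraph{The Role of the Horizon.} In minimization, schedulers that know the horizon improve the last iterate by logarithms or by factors involving the condition number \citep{jain,ge,kornowski}. The gap found here is $K^{1/3}$, up to logarithms.

\paragraph{Tools.} Our upper bound adapts the classical construction of exponentially accurate slow manifolds by repeated Cauchy estimates \citep{neishtadt,mackay}. That a smooth switch-off suppresses adiabatic errors is also classical \citep{garrido}. We pass from analytic to finitely smooth fields by analytic smoothing, as in \citet{moser}. Our lower bounds use the two-constants theorem \citep{ransford} on the quadratic games of \citet{compagnoni}, written in the usual complex coordinate (see, e.g., \citealp{zhuang}).

\section{RESULTS \& INSIGHTS: THE SCHEDULER}

This section and the next two state the results and explain the ideas. Complete proofs are in the appendix. We fix a sampling scheme, $d\ge2$, an integer $r\ge2$, and constants $0<\mu\le1/2$ and $L\ge L_0$. The threshold $L_0\ge50$ depends only on $r$. It ensures that the games of Appendix~\ref{app:games} belong to the classes below.

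\begin{assumption}\label{ass}
The functions $f_i\in C^{r+1}$ and the starting point $z_0$ satisfy the following:
\begin{enumerate}
\item $f$ is convex-concave. In the same-sample scheme, so is every $f_i$;
\item There is $z^*$ with $F(z^*)=0$ and $\|F(z)\|\ge\mu\|z-z^*\|$ for all $z$;
\item $\|z_0-z^*\|\le L$, $\|F_i(z^*)\|\le L$, and $\|\nabla^jF_i\|\le L$ everywhere, for $1\le j\le r$.
\end{enumerate}
\end{assumption}

We call this class $\cG_r$. The \emph{analytic} class $\cG_\omega$ consists of the members of $\cG_2$ for which each $F_i$ extends holomorphically to the complex ball $\|z-z^*\|<1/L$, with first and second derivatives bounded by $L$ there. The Jacobian $\nabla F(z^*)$ may have purely imaginary eigenvalues, and the noise may depend on $z$.

\begin{definition}[Optimal Error]\label{def}
A \emph{scheduler} is a deterministic sequence $(\eta_k,\rho_k)$ with $0\le\eta_k\le1/50$ and $|\rho_k|\le1/50$. For a class $\cG$, we set
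\[
\cE_K(\cG):=\inf_{\text{schedulers}}\ \sup_{\cG}\ \E\|z_K-z^*\|^2 .
\]
\end{definition}

This range contains all stepsizes up to $1/L$. It also contains negative extra steps, which \citet{compagnoni} found useful on some quadratic games. Throughout, $\ell:=\log K$. Unless stated otherwise, constants depend only on $\mu$ and $L$, and on $r$ and $d$ in statements about $\cG_r$.

\subsection{A Model SDE}

The following computation is motivation only, and no proof relies on it. Take one rotating mode $Z_t\in\mathbb C$ of a bilinear game and give it a moving center $b_t=b(\rho_t)$:
\[
dZ_t=-(\ii\lambda+\rho_t\lambda^2)(Z_t-b_t)\,dt+\sqrt\eta\,\sigma\,dW_t,\qquad 0\le t\le T=\eta K.
\]
With $S_t=\exp\big(-\ii\lambda(T-t)-\lambda^2\int_t^T\rho_s\,ds\big)$, the solution is
\[
Z_T-b_T=S_0(Z_0-b_0)-\int_0^TS_t\dot b_t\,dt+\sqrt\eta\,\sigma\int_0^TS_t\,dW_t .
\]
For $\rho_t\ge0$, the three terms behave as follows:
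\begin{enumerate}
\item The first needs only a total damping $\int_0^T\rho_t\,dt$ of order $\log K$, which can be spent early;
\item The second is an \textbf{oscillatory} integral, which can be tiny even if $b_t$ travels a distance of order one;
\item The third has variance at most $\sigma^2T^2/K$, even without damping.
\end{enumerate}
The task is thus to bring $\rho_t$ to zero as quickly as possible without exciting the rotation.

\subsection{The Doubly Exponential Scheduler}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Consider the scheduler
\begin{equation}\label{eq:sched}
\eta_k=\frac{A\,\ell\log(6\ell)}{\rho K},\qquad
\rho_k=\rho\exp\big(-(6\ell)^{k/K}\big),\qquad 0\le k<K .
\end{equation}
There are constants $A,\rho_*,C>0$ such that, for all large $K$:
\begin{enumerate}
\item With $\rho=\rho_*$, every game in $\cG_\omega$ satisfies
\[
\E\|z_K-z^*\|^2\le C\,\frac{(\log K\log\log K)^2}{K};
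\]
\item With $\rho=K^{-1/(4r)}$, every game in $\cG_r$ satisfies
\[
\E\|z_K-z^*\|^2\le C\,\frac{(\log K\log\log K)^2}{K^{1-1/(2r)}}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Idea of the proof.} As a function of the time $t=k\eta$, the extra step is bounded and holomorphic in a strip of width at least of order $\log K$. This lets us build a curve that solves $\dot z=-G(z,\rho_t)$ up to $\bigO(K^{-1/2})$ and ends within $\bigO(1/K)$ of $z^*$. Monotonicity then forces SEG to track this curve. See Appendix~\ref{app:upper}.

\section{LOWER BOUNDS}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all large $K$,
\[
\cE_K(\cG_\omega)\ge c\,\frac{(\log K\log\log K)^2}{K}
\qquad\text{and}\qquad
\cE_K(\cG_r)\ge K^{-1+c/r}.
\]
In particular, $\cE_K(\cG_\omega)=\Theta\big((\log K\log\log K)^2/K\big)$. The hard games have $N=2$ and additive noise.
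\end{theorem}

\paragraph{Idea of the proof.} We measure time by $\sum_k\eta_k$. One coordinate $u$ of the hard game records a moving average of $\rho_k^2$. A second block rotates. If $u$ is negligible during the last $s$ units of time, then the rotating block is undamped during that time and collects a variance of order at least $s^2/K$.

To show that $s$ is large, we let $u^n$ drive the rotating block weakly. A good scheduler must cancel this forcing over a whole band of frequencies. By analytic continuation in the frequency, $u^n$ must then be polynomially small for a time of order $\log K$ before any final stretch on which it is already negligible. Multiplying $n$ by a constant makes it negligible on the longer stretch, and the argument restarts. The number of possible restarts is of order $\log\log K$. See Appendix~\ref{app:lower}.

\section{SCHEDULERS WITHOUT A HORIZON}

\begin{theorem}[Anytime Rate]\label{thm:any}
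There is a game in $\cG_\omega\cap\cG_r$ on which every infinite scheduler satisfies, for both sampling schemes,
\[
\limsup_{k\to\infty}\ k^{2/3}\,\E\|z_k-z^*\|^2>0 .
\]
Conversely, take independent samples, $\eta_k=4\mu^{-2}(k+k_0)^{-5/6}$, and $\rho_k=(k+k_0)^{-1/6}$, where $k_0$ is a large constant. Then $\E\|z_k-z^*\|^2\le C(k+k_0)^{-2/3}$ for all $k$ and all games in $\cG_2$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:games}.

\paragraph{Known vs Unknown Horizon: Insights}
\begin{enumerate}
\item A scheduler that must be accurate at every iteration has to damp while its displacement is small. One that knows $K$ can \textbf{damp first} and \textbf{remove the displacement afterwards};
\item Without a horizon, smoothness beyond $r=2$ does not improve the independent-sample rate. With a horizon, $r=2$ already gives the exponent $3/4$, and the exponent tends to $1$ as $r$ grows;
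\item On nonlinear games, it is the \textbf{extra step} that has to decay. In \eqref{eq:sched}, the stepsize is constant.
\end{enumerate}

\section{CONCLUSIONS}

On analytic games, switching off the extra step costs a factor of exact order $(\log K\log\log K)^2$ over the rate $1/K$. The cost becomes a power of $K$ if the game has finitely many derivatives or if the horizon is unknown.

\paragraph{Outlook.} The constant in the exponent $-1+\Theta(1/r)$ remains open, as does the optimal dependence on $L/\mu$.

\paragraph{Limitations.} Our results are asymptotic, and we have not optimized constants or run experiments. The lower bounds concern recursion \eqref{eq:seg} with the schedulers of Definition~\ref{def}. They do not cover adaptive or per-coordinate stepsizes, negative $\eta_k$, unbounded $\rho_k$, averaging, or growing batches.

\appendix
\bigskip\noindent{\Large\textbf{APPENDIX}}

\section{FORMAL DERIVATION - UPPER BOUNDS}\label{app:upper}

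We translate so that $z^*=0$ and set $J=\nabla F(0)$. The error bound gives $\|J^{-1}\|\le1/\mu$.

\subsection{Tracking a Reference Curve}

\begin{lemma}\label{lem:mono}
There is a constant $\delta_0\in(0,1]$ such that, for $0\le\rho\le\delta_0$, $\|w\|\le\delta_0$, and all $z$,
\[
\langle G(z,\rho)-G(w,\rho),z-w\rangle\ge\tfrac12\mu^2\rho\|z-w\|^2 .
\]
\end{lemma}

\begin{proof}
Let $e=z-w$, $\hat z=z-\rho F_{\gamma^2}(z)$, and $\hat w=w-\rho F_{\gamma^2}(w)$. Put
\[
X=F_{\gamma^1}(\hat z)-F_{\gamma^1}(\hat w),\qquad Y=F_{\gamma^2}(z)-F_{\gamma^2}(w).
\]
We have $\E\langle X,\hat z-\hat w\rangle\ge0$. For the same sample, this is the monotonicity of each $F_i$. For independent samples, condition on $\gamma^2$ and use the monotonicity of $F$. Since $\hat z-\hat w=e-\rho Y$, it follows that $\E\langle X,e\rangle\ge\rho\,\E\langle X,Y\rangle$.

Let $D_i=F_i(e)-F_i(0)$. The bound on second derivatives gives $\|F_i(v+e)-F_i(v)-D_i\|\le L\|v\|\|e\|$ for every $v$. Hence
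\[
\|Y-D_{\gamma^2}\|\le L\delta_0\|e\|,\qquad
\|X-D_{\gamma^1}\|\le L\rho\|Y\|+L\|\hat w\|\|e\|\le C\delta_0\|e\| .
\]
In both schemes, $\E\langle D_{\gamma^1},D_{\gamma^2}\rangle\ge\|F(e)\|^2\ge\mu^2\|e\|^2$. Thus $\E\langle X,Y\rangle\ge(\mu^2-C\delta_0)\|e\|^2$, and we take $\delta_0$ small.
\end{proof}

\begin{lemma}\label{lem:track}
Let $0\le\rho_k\le\delta_0$, and let $\bar z_k$ be deterministic with $\|\bar z_k\|\le\delta_0$. Put $e_k=z_k-\bar z_k$ and $\Delta_k=\bar z_{k+1}-\bar z_k+\eta_kG(\bar z_k,\rho_k)$. For every $\beta\in(0,1]$,
\[
\E\|e_{k+1}\|^2\le(1+\beta)(1-\mu^2\eta_k\rho_k+C\eta_k^2)\,\E\|e_k\|^2+C\eta_k^2+2\beta^{-1}\|\Delta_k\|^2 .
\]
\end{lemma}

\begin{proof}
We have $e_{k+1}=e_k-\eta_kg_k-\Delta_k$, where $g_k=F_{\gamma^1_k}(z_k-\rho_kF_{\gamma^2_k}(z_k))-G(\bar z_k,\rho_k)$. Linear growth gives $\|g_k\|\le C(1+\|e_k\|)$. Lemma~\ref{lem:mono} gives $2\E\langle g_k,e_k\rangle\ge\mu^2\rho_k\E\|e_k\|^2$. Now expand $\|e_k-\eta_kg_k\|^2$ and use $\|v-\Delta\|^2\le(1+\beta)\|v\|^2+2\beta^{-1}\|\Delta\|^2$.
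\end{proof}

\subsection{A Holomorphic Version of the Mean Direction}

For a small constant $\delta_1>0$ and $0<h\le1$, define the convex set
\[
\Omega_h=\{(z,\rho)\in\mathbb C^{2d}\times\mathbb C:\ \|z\|,|\rho|<\delta_1,\ \ \|\im z\|,|\im\rho|<\delta_1h\}.
\]

\begin{lemma}\label{lem:holo}
In $\cG_\omega$, let $h=1$ and $\varepsilon=0$. In $\cG_r$, let $h$ be sufficiently small and $\varepsilon=Ch^r$. There is a holomorphic map $\tilde G$ on $\Omega_h$ with
\[
\tilde G(0,0)=0,\qquad\|\nabla_z\tilde G-J\|\le\mu/4,\qquad\|\partial_\rho\tilde G\|\le C .
\]
At real points of $\Omega_h$, $\tilde G$ is real and $\|\tilde G-G\|\le\varepsilon$. The constants $\delta_1$ and $C$ do not depend on $h$.
\end{lemma}

\begin{proof}
In $\cG_\omega$, let $\tilde F_i=F_i$. In $\cG_r$, choose a kernel $\varphi$ whose Fourier transform is real, even, smooth, compactly supported, and equal to $1$ near $0$. Then $\varphi$ is entire and decays rapidly, uniformly for bounded $\im z$. It has integral $1$ and vanishing higher moments. Put
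\[
\tilde F_i(z)=h^{-2d}\int_{\R^{2d}}\varphi\big((z-v)/h\big)F_i(v)\,dv .
\]
Moving derivatives onto $F_i$ shows that $\nabla\tilde F_i$ and $\nabla^2\tilde F_i$ are bounded by $C$ for $\|\im z\|\le h$. At real points, Taylor's formula gives $\|\tilde F_i-F_i\|\le Ch^r$ and $\|\nabla\tilde F_i-\nabla F_i\|\le Ch$. We add a constant of size $\bigO(h^r)$ so that $\tilde F_i(0)=F_i(0)$.

In both cases, define $\tilde G$ by \eqref{eq:G} with $\tilde F_i$ in place of $F_i$. On $\Omega_h$, the point $z-\rho\tilde F_i(z)$ has norm at most $C\delta_1$ and imaginary part at most $C\delta_1h$. For small $\delta_1$, it lies in the region where the derivative bounds hold. The chain rule gives $\|\partial_\rho\tilde G\|\le C$ and $\nabla_z\tilde G=\E\nabla\tilde F_{\gamma^1}(0)+\bigO(\delta_1)$. The remaining claims follow from the bounds on $\tilde F_i-F_i$ and its derivative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

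Set
\[
W=\frac{A\ell}{\rho},\qquad T=W\log(6\ell),\qquad\eta=\frac TK,\qquad\varrho(t)=\rho\exp(-e^{t/W}).
\]
Then $\eta_k=\eta$ and $\rho_k=\varrho(k\eta)$. We apply Lemma~\ref{lem:holo} with $h=1$ in $\cG_\omega$ and with $h=\rho^2$ in $\cG_r$. In both cases $\varepsilon\le CK^{-1/2}$, and $\eta\le K^{-1/2}$ for large $K$.

\paragraph{The profile.} For $|\im\tau|\le W$ we have $\re e^{\tau/W}\ge\frac12|e^{\tau/W}|$. Therefore $|\varrho|\le\rho$ and $|\varrho'|\le\rho/W$ on this strip. Moreover,
\begin{equation}\label{eq:end}
|\varrho(\tau)|\le e^{-3\ell/e}\le1/K\qquad\text{for }|\tau-T|\le W .
\end{equation}
Let $n=\lceil\log_2K\rceil$ and $R=4(n+2)/\mu$. Given a small constant $c_1$, we take $A$ so large that $R\le c_1\rho W$. For real $t$ and $|\tau-t|\le R$, this gives $|\varrho(\tau)-\varrho(t)|\le c_1\rho^2\le c_1h$.

\paragraph{The curve.} On $\Omega_h$, the map $\Phi(z,\rho')=z-J^{-1}\tilde G(z,\rho')$ is $\frac14$-Lipschitz in $z$ and $C_1$-Lipschitz in $\rho'$, for a constant $C_1\ge1$. It vanishes at $(0,0)$. Define
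\[
\phi_0=0,\qquad\phi_{j+1}=\Phi(\phi_j,\varrho)-J^{-1}\phi_j' .
\]
Fix a real $t$. For $j\le n+1$, let $\|\cdot\|_j$ be the supremum norm on the disc with center $t$ and radius $R-4j/\mu$. Cauchy's estimate gives $\|J^{-1}g'\|_{j+1}\le\frac14\|g\|_j$ for holomorphic $g$.

To control imaginary parts, we compare with the real vectors $\bar\phi_0=0$ and $\bar\phi_{j+1}=\Phi(\bar\phi_j,\varrho(t))$, which have norm at most $2C_1\rho$. As long as $(\phi_j,\varrho)$ maps the $j$-th disc into $\Omega_h$,
\[
\|\phi_{j+1}\|_{j+1}\le\tfrac12\|\phi_j\|_j+C_1\|\varrho\|_0,\qquad
\|\phi_{j+1}-\bar\phi_{j+1}\|_{j+1}\le\tfrac12\|\phi_j-\bar\phi_j\|_j+C_1c_1h .
\]
Hence $\|\phi_j\|_j\le2C_1\|\varrho\|_0$ and $\|\im\phi_j\|_j\le2C_1c_1h$. We choose $c_1$ with $2C_1c_1<\delta_1$. We also have $2C_1\rho<\min(\delta_0,\delta_1)$, if $\rho_*$ is small in the first case and $K$ is large in the second. By induction, all $\phi_j$ with $j\le n+1$ are then defined and obey these bounds.

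The same estimates give $\|\phi_{j+2}-\phi_{j+1}\|_{j+2}\le\frac12\|\phi_{j+1}-\phi_j\|_{j+1}$. Therefore $\|\phi_{n+1}-\phi_n\|_{n+1}\le C/K$.

The recursion for $\phi_j$ does not depend on the center $t$, so $\phi:=\phi_n$ is a smooth real curve on $\R$. It satisfies $\phi'+\tilde G(\phi,\varrho)=J(\phi_n-\phi_{n+1})$. Using \eqref{eq:end}, and Cauchy's estimate for $\phi''$, we obtain on the real line
\begin{equation}\label{eq:curve}
\|\phi\|\le\delta_0,\qquad\|\phi''\|\le C,\qquad\|\phi'+G(\phi,\varrho)\|\le CK^{-1/2},\qquad\|\phi(T)\|\le C/K .
\end{equation}

\paragraph{Conclusion.} We apply Lemma~\ref{lem:track} with $\bar z_k=\phi(k\eta)$ and $\beta=1/K$. By \eqref{eq:curve}, $\|\Delta_k\|\le C\eta K^{-1/2}$. Since $K\eta^2\le1$, unrolling the recursion gives
\[
\E\|e_K\|^2\le C\exp\Big(-\mu^2\eta\sum_{k<K}\rho_k\Big)+CK\eta^2 .
\]
As $\varrho$ decreases, $\eta\sum_{k<K}\rho_k\ge\int_0^W\varrho\ge e^{-e}A\ell$. For $A\ge e^e/\mu^2$, the first term is at most $C/K$. Together with $\|\phi(T)\|\le C/K$, this yields $\E\|z_K\|^2\le CT^2/K$, which proves both claims. \qed

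\subsection{Proof of the Upper Bound in Theorem~\ref{thm:any}}

We have $G(0,0)=0$ and $\nabla_zG=J+\bigO(\|z\|+|\rho|)$ near the origin. For small $\rho\geq0$, the implicit function theorem gives a zero $b(\rho)$ of $G(\cdot,\rho)$ with $\|b(\rho)\|\le C\rho$. With independent samples,
\[
\partial_\rho G(z,\rho)=-\E\big[\nabla F(z-\rho F_\gamma(z))F_\gamma(z)\big]=-\nabla F(z)F(z)+\bigO(\rho)
\]
near the origin. Hence $\|b'(\rho)\|\le C\rho$ and $\|b(\rho)\|\le C\rho^2$.

Let $t=k+k_0$, and apply Lemma~\ref{lem:track} with $\bar z_k=b(\rho_k)$ and $\beta=1/t$. Here $\|\Delta_k\|\le Ct^{-4/3}$ and $\mu^2\eta_k\rho_k=4/t$. For large $k_0$,
\[
\E\|e_{k+1}\|^2\le(1-2/t)\,\E\|e_k\|^2+Ct^{-5/3}.
\]
Induction gives $\E\|e_k\|^2\le Ct^{-2/3}$. Since $\|b(\rho_k)\|^2\le Ct^{-2/3}$, the claim follows. \qed

\section{THE BASE GAMES}\label{app:games}

We take $d=2$. For larger $d$, add noiseless terms $(x_j^2-y_j^2)/2$ started at zero. The minimizing player controls two scalars $(p,x)$, and the maximizing player controls $(u,y)$. We write $v=(p,u)$ and $w=x-\ii y$. The two components are indexed by $\xi=\pm1$, and $\xi_k^1,\xi_k^2$ are the signs drawn at iteration $k$.

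For $\lambda\in[1,2]$, the \emph{base game} is
\[
f_\xi=g(p,u)+\lambda xy+\xi(p+x),\qquad g(p,u)=\frac{p^2-u^2}2+\frac{(1-\cos p)\sin u}{20},
\]
started at $v=0$ and $w=1$. The field of $g$ is
\[
V(v)=\Big(p+\tfrac1{20}\sin p\sin u,\ \ u-\tfrac1{20}(1-\cos p)\cos u\Big),\qquad\|\nabla V-I\|\le0.15 .
\]
The field of $\lambda xy$ is $w\mapsto\ii\lambda w$. Thus the base game belongs to $\cG_\omega\cap\cG_r$ for a suitable $L_0$, and $z^*=0$. We denote its iterates by $(v_k^0,w_k^0)$.

On a linear field $w\mapsto\zeta w$, a noiseless iteration multiplies $w$ by
\[
\alpha_k(\zeta)=1-\eta_k\zeta+\eta_k\rho_k\zeta^2 .
\]

\begin{lemma}\label{lem:mult}
Let $\lambda\in[1,2]$. Then $|\alpha_k(\ii\lambda)|\ge1-\eta_k/2$. If $|\im\omega|\le\re\omega$ and $|\ii\lambda+\omega|\le3$, then
\[
|\alpha_k(\ii\lambda+\omega)|\le e^{-\eta_k\re\omega/2}\,|\alpha_k(\ii\lambda)| .
\]
\end{lemma}

\begin{proof}
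The first claim follows from $\re\alpha_k(\ii\lambda)=1-\eta_k\rho_k\lambda^2$. For $|\zeta|\le3$ we have $|\alpha_k-1|\le0.064$ and $|2\rho_k\zeta|\le0.12$. So $(\log\alpha_k)'=-\eta_k(1-2\rho_k\zeta)/\alpha_k$ is within $\eta_k/5$ of $-\eta_k$. Integrate along the segment from $\ii\lambda$ to $\ii\lambda+\omega$ and use $|\omega|\le\sqrt2\re\omega$.
\end{proof}

We have $w^0_{k+1}=\alpha_k(\ii\lambda)w^0_k-\eta_k(\xi_k^1-\ii\lambda\rho_k\xi_k^2)$. The last bracket is centered and has modulus at least $1$ in both schemes. Therefore
\begin{equation}\label{eq:w}
\E|w^0_{k+1}|^2\ge|\alpha_k(\ii\lambda)|^2\,\E|w^0_k|^2+\eta_k^2 .
\end{equation}

Next, iterate the mean update of the $v$-block from the origin. By symmetry in $p$, this produces points $\bar v_k=(0,u_k)$, where $u_0=0$ and
\[
u_{k+1}=\big(1-\eta_k(1-\rho_k)\big)u_k+\tfrac{\eta_k}{20}(1-\cos\rho_k)\cos\big((1-\rho_k)u_k\big).
\]
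From now on, $u_k$ denotes this deterministic sequence. It depends only on the scheduler.

\begin{lemma}\label{lem:u}
We have $0\le u_k\le1/2$. For $m\le m'$ and $S=\sum_{m\le k<m'}\eta_k$,
\begin{equation}\label{eq:u}
u_{m'}\ge e^{-2S}u_m,\qquad
\sum_{m\le k<m'}\eta_k|\rho_k|\le10(1+S)\max_{m\le k\le m'}\sqrt{u_k}.
\end{equation}
Moreover, in every base game,
\begin{equation}\label{eq:conc}
\E\|v_k^0-\bar v_k\|^2\le2\,\E|w_k^0|^2,\qquad u_k\le2\big(\E\|z_k\|^2\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The range of $u_k$ follows by induction. Since $1-\cos\rho_k\ge0.49\rho_k^2$ and $\cos(0.51)\ge0.87$,
\[
u_{k+1}\ge(1-1.02\eta_k)u_k+\eta_k\rho_k^2/50 .
\]
This gives the first part of \eqref{eq:u}. Summing it gives $\sum\eta_k\rho_k^2\le50(1+2S)\max u_k$, and Cauchy--Schwarz gives the second part.

For fixed signs, one iteration of the $v$-block has Jacobian $I-\eta_k\nabla V(\hat v)(I-\rho_k\nabla V(v))$, where $\hat v$ is the extrapolated point. It is therefore $(1-\eta_k/2)$-Lipschitz. It also differs from the noiseless iteration by at most $1.03\eta_k$. Splitting into conditional mean and variance,
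\[
\E\|v^0_{k+1}-\bar v_{k+1}\|^2\le(1-\eta_k/2)^2\,\E\|v^0_k-\bar v_k\|^2+2\eta_k^2 .
\]
Comparing with \eqref{eq:w} through Lemma~\ref{lem:mult} proves the first part of \eqref{eq:conc}. The second follows from the triangle inequality in $L^2$.
\end{proof}

In particular, if $\rho_k\equiv\rho\ne0$ and $\sum_k\eta_k=\infty$, then $\limsup_k u_k\ge\rho^2/100$, and the error does not tend to zero.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:any}]
Take the base game with $\lambda=1$, and suppose that the $\limsup$ is zero. Fix a small $\delta>0$. For large $K$, we have $\E\|z_k\|^2\le\delta^2K^{-2/3}$ for all $k\ge K$. Let $S=\sum\eta_k$ and $D=\sum\eta_k|\rho_k|$, with sums over $K\le k<2K$. By \eqref{eq:w},
\begin{equation}\label{eq:w2}
\E|w^0_{k+1}|^2\ge(1-2\eta_k|\rho_k|)\,\E|w^0_k|^2+\eta_k^2 .
\end{equation}
Summing gives $S^2/K\le\sum\eta_k^2\le(1+2D)\delta^2K^{-2/3}$. By \eqref{eq:u} and \eqref{eq:conc},
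\[
D^2\le400\,\delta K^{-1/3}(1+S^2)\le400\,\delta K^{-1/3}+400\,\delta^3(1+2D).
\]
For small $\delta$, this forces $D\le1/100$. Then \eqref{eq:w2} gives $\E|w^0_{2K}|^2\ge0.98\,\E|w^0_K|^2>0$ for all large $K$. Since $0.98>2^{-2/3}$, this contradicts $\E|w_k^0|^2=\bigO(k^{-2/3})$.
\end{proof}

\section{FORMAL DERIVATION - LOWER BOUNDS}\label{app:lower}

Fix the class, $\cG_\omega$ or $\cG_r$, and a scheduler whose worst-case error at iteration $K$ is $\cE$. We assume that
\begin{equation}\label{eq:hyp}
\cE\le M^2/K,
\end{equation}
where $M\le K^{1/100}$ is chosen later and tends to infinity with $K$. All statements hold for large $K$, uniformly in the scheduler. Put
\[
s_k=\sum_{k\le j<K}\eta_j,\qquad P_k(\zeta)=\prod_{k\le j<K}\alpha_j(\zeta),\qquad a=M^{-3},\qquad\epsilon=K^{-1/4},\qquad\Lambda=K^{1/100}.
\]
By \eqref{eq:w} and Cauchy--Schwarz, every $\lambda\in[1,2]$ satisfies
\begin{equation}\label{eq:var}
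|P_0(\ii\lambda)|^2+\sum_{k<K}\eta_k^2|P_{k+1}(\ii\lambda)|^2\le\cE,\qquad
\sum_{k<K}\eta_k|P_{k+1}(\ii\lambda)|\le\sqrt{K\cE}\le M .
\end{equation}
By \eqref{eq:w} and \eqref{eq:conc},
\begin{equation}\label{eq:conc2}
|P_k(\ii\lambda)|\ \E\|v_k^0-\bar v_k\|\le2M/\sqrt K,\qquad u_K\le2M/\sqrt K .
\end{equation}

\subsection{Probing the Scheduler}

A \emph{probe} is a smooth function $\psi:\R^2\to[0,1]$ with $\psi(0)=0$ that satisfies the following bound. For $\cG_r$, its derivatives up to order $r+1$ are at most $\Lambda$. For $\cG_\omega$, it is holomorphic on $\|\im v\|\le1/2$, and its derivatives of orders $0$ to $3$ are at most $\Lambda$ there. Given a probe, define
\[
q_k(\zeta)=\frac12\sum_\pm\psi\big(\pm\rho_k,(1-\rho_k)u_k\big)-\rho_k\zeta\,\psi(0,u_k).
\]

\begin{lemma}\label{lem:probe}
For every probe and every $\zeta=a+\ii\lambda$ with $\lambda\in[1,2]$,
\[
\Big|\sum_{k<K}\eta_kq_k(\zeta)P_{k+1}(\zeta)\Big|\le K^{-1/6}.
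\]
\end{lemma}

\begin{proof}
Run SEG from $z_0=0$ on
\[
f_\xi=g(p,u)+\tfrac a2x^2+\lambda xy-\tfrac a2y^2+\epsilon\,\psi(p,u)\sin x+\xi p .
\]
Without the term containing $\epsilon$, the field is $a$-strongly monotone and satisfies the error bound with constant $0.85$. That term has zero gradient at the origin, and its relevant derivatives are $\bigO(\epsilon\Lambda)=o(a)$. So the game belongs to the class, with $z^*=0$.

Let $(v_k,w_k)$ be its iterates, driven by the same signs as the base game. Hats denote extrapolated points. The $w$-component of the field is $\zeta w+\epsilon\psi(v)\cos x$. Hence
\begin{equation}\label{eq:forced}
w_{k+1}=\alpha_k(\zeta)w_k-\epsilon\eta_kN_k,\qquad N_k=\psi(\hat v_k)\cos\hat x_k-\rho_k\zeta\,\psi(v_k)\cos x_k .
\end{equation}
Since $|N_k|\le2$, Lemma~\ref{lem:mult} and \eqref{eq:var} give $|P_k(\ii\lambda)||w_k|\le2\epsilon M$.

One iteration of $v_k$ differs by at most $C\eta_k\epsilon\Lambda$ from the $(1-\eta_k/2)$-Lipschitz iteration of the base game. Thus $\|v_k-v_k^0\|\le C\epsilon\Lambda$. Moreover, $|\hat x_k|\le C(|w_k|+\epsilon)$, and $\hat v_k$ is within $C(\|v_k-\bar v_k\|+\epsilon\Lambda)$ of $(-\rho_k\xi_k^2,(1-\rho_k)u_k)$. Together with \eqref{eq:conc2}, these bounds give
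\[
|\E N_k-q_k(\zeta)|\le C\epsilon\Lambda^2\Big(1+\frac M{|P_k(\ii\lambda)|}\Big).
\]
By Lemma~\ref{lem:mult} and \eqref{eq:var},
\[
\sum_k\eta_k|P_{k+1}(\zeta)|\le M,\qquad
\sum_k\eta_k\frac{|P_{k+1}(\zeta)|}{|P_k(\ii\lambda)|}\le2\sum_k\eta_ke^{-as_{k+1}/2}\le\frac Ca .
\]
Finally, \eqref{eq:forced} gives $\E w_K=-\epsilon\sum_k\eta_kP_{k+1}(\zeta)\E N_k$, while $|\E w_K|\le\sqrt\cE\le\epsilon^2M$. The sum in the statement is therefore at most $C\epsilon\Lambda^2M/a\le CK^{-0.19}\le K^{-1/6}$ in modulus.
\end{proof}

Call an index $m$ \emph{quiet} if $s_m\le M^2$ and $u_k\le M^{-5}$ for all $m\le k\le K$. The next lemma says that almost no damping occurs after a quiet index.

\begin{lemma}\label{lem:quiet}
Let $m$ be quiet. Then $\frac12\le|P_k(\zeta)|\le2$ for all $k\ge m$, $\lambda\in[1,2]$, and $\zeta\in\{\ii\lambda,a+\ii\lambda\}$. Moreover, $m\ne0$ and $s_m\le2\sqrt{K\cE}\le2M$.
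\end{lemma}

\begin{proof}
By \eqref{eq:u}, $\sum_{k\ge m}\eta_k|\rho_k|=\bigO(M^{-1/2})$. Also $as_m\le1/M$. Since $|\alpha_k(\zeta)|\ge1-a\eta_k-9\eta_k|\rho_k|$, the lower bound on $|P_k|$ follows. Inserting it in \eqref{eq:var} gives $m\ne0$, $s_m\le2\sqrt{K\cE}$, and $\sum_{k\ge m}\eta_k^2\le4\cE$. The upper bound now follows from $|\alpha_k(\zeta)|\le|\alpha_k(\ii\lambda)|\le1+2\eta_k^2+4\eta_k|\rho_k|$.
\end{proof}

\subsection{From Oscillating Weights to Positive Weights}

Consider the parallelogram
\[
\Pi=\{a+\ii\lambda+t(1-\ii):\ \lambda\in[1,2],\ t\in[0,2]\}\subset\{|\zeta|\le3\}.
\]
Let $\Gamma$ be its side $t=0$, and let $\zeta_0=a+3/2$, which is an interior point. The two-constants theorem \citep[Section~4.3]{ransford} states that every polynomial $B$ satisfies
\[
|B(\zeta_0)|\le\big(\max_\Gamma|B|\big)^\theta\big(\max_\Pi|B|\big)^{1-\theta},
\]
where $\theta\in(0,1)$ is the harmonic measure of $\Gamma$ seen from $\zeta_0$. By translation invariance, $\theta$ is an absolute constant.

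Given $m$, set $\pi_k=\prod_{k<j<m}\alpha_j(\zeta_0)$ for $k<m$. Since $1-1.7\eta_j\le\alpha_j(\zeta_0)\le1-1.4\eta_j$,
\begin{equation}\label{eq:pi}
e^{-2(s_{k+1}-s_m)}\le\pi_k\le e^{-(s_{k+1}-s_m)} .
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $m$ be quiet and $\delta\ge K^{-1/6}$. If a probe satisfies $\sum_{k\ge m}\eta_k\max_{|\zeta|\le3}|q_k(\zeta)|\le\delta$, then
\[
\sum_{k<m}\eta_k\pi_kq_k(\zeta_0)\le6M\delta^\theta .
\]
\end{lemma}

\begin{proof}
Let $B(\zeta)=\sum_{k<m}\eta_kq_k(\zeta)\prod_{k<j<m}\alpha_j(\zeta)$. The sum in Lemma~\ref{lem:probe} equals $P_mB+\sum_{k\ge m}\eta_kq_kP_{k+1}$. By Lemma~\ref{lem:quiet}, $|B|\le2(\delta+2\delta)=6\delta$ on $\Gamma$.

For $\zeta=a+\ii\lambda+t(1-\ii)\in\Pi$, Lemma~\ref{lem:mult} gives $|\alpha_j(\zeta)|\le|\alpha_j(\ii\lambda)|$. Since $|q_k|\le2$,
\[
|B(\zeta)|\le\frac2{|P_m(\ii\lambda)|}\sum_{k<m}\eta_k|P_{k+1}(\ii\lambda)|\le4M .
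\]
The two-constants theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} for Analytic Games}

Take $M=\ell^2$. If \eqref{eq:hyp} fails, there is nothing to prove. Let $\kappa=\theta/28$ and $Q=\lceil1/\kappa\rceil$.

\begin{lemma}\label{lem:step}
Let $n$ be even with $2\le n\le\sqrt\ell$. Suppose that $s_m\le\ell^2$ and that $u_k\le K^{-1/n}$ for all $m\le k\le K$. Then $m$ is quiet, and $u_k\le K^{-1/(Qn)}$ whenever $s_k\le s_m+\kappa\ell$.
\end{lemma}

\begin{proof}
The index $m$ is quiet because $K^{-1/n}\le e^{-\sqrt\ell}\le M^{-5}$. Take
\[
\psi(p,u)=\Big(\frac{(1+2\sin p)\sin u}{10}\Big)^n .
\]
Its modulus is at most $1$ when $|\im p|,|\im u|\le1$. By Cauchy's estimates it is a probe, uniformly in $n$. For $|\zeta|\le3$ we have $|q_k(\zeta)|\le u_k^n$.

We next show that $q_k(\zeta_0)$ is nonnegative. Since the sine is increasing and concave on $[0,1]$,
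\[
(1+2\sin|\rho_k|)\sin\big((1-\rho_k)u_k\big)\ge(1+2\sin|\rho_k|)(1-|\rho_k|)\sin u_k\ge\sin u_k .
\]
So one of the two terms averaged in $q_k$ is at least $\psi(0,u_k)$, and the other is nonnegative. Hence
\[
q_k(\zeta_0)\ge0.44\,\psi(0,u_k)\ge(u_k/20)^n .
\]

As $\sum_{k\ge m}\eta_ku_k^n\le\ell^2/K$, Lemma~\ref{lem:transfer} applies with $\delta=K^{-1/6}$. It gives
\begin{equation}\label{eq:int}
\sum_{j<m}\eta_j\pi_j(u_j/20)^n\le6\ell^2K^{-\theta/6}\le K^{-4\kappa}.
\end{equation}

Let $k<m$ with $s_k\le s_m+\kappa\ell$. If $s_k\le s_m+1$, then $u_k\le e^2K^{-1/n}$ by \eqref{eq:u}. Otherwise, consider the indices $j\ge k$ with $s_j>s_k-1$. They are smaller than $m$, and their stepsizes sum to at least $1$. They satisfy $u_j\ge e^{-2}u_k$ by \eqref{eq:u}, and $\pi_j\ge K^{-2\kappa}$ by \eqref{eq:pi}. So \eqref{eq:int} gives $(u_k/(20e^2))^n\le K^{-2\kappa}$. In both cases,
\[
u_k\le20e^2K^{-2\kappa/n}\le K^{-\kappa/n}\le K^{-1/(Qn)},
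\]
because $K^{\kappa/n}\ge e^{\kappa\sqrt\ell}\to\infty$.
\end{proof}

Set $m_0=K$, and let $m_{j+1}$ be the smallest index $k$ with $s_k\le s_{m_j}+\kappa\ell$. Let $n_j=4Q^j$, and let $j_*$ be the largest $j$ with $n_j\le\sqrt\ell$. Then $j_*=\Theta(\log\ell)$, and $s_{m_j}\le j\kappa\ell\le\ell^2$ for $j\le j_*$.

By \eqref{eq:conc2}, $u_K\le K^{-1/4}$. By induction, $(m_j,n_j)$ satisfies the hypotheses of Lemma~\ref{lem:step} for every $j\le j_*$. Each of these $m_j$ is quiet, and hence nonzero. Minimality then gives $s_{m_j}\ge s_{m_{j-1}}+\kappa\ell-1/50$ for $1\le j\le j_*$. By Lemma~\ref{lem:quiet},
\[
2\sqrt{K\cE}\ \ge\ s_{m_{j_*}}\ \ge\ j_*(\kappa\ell-1/50)\ \ge\ c\,\ell\log\ell .
\]
This is the first claim of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:lower} for Finitely Smooth Games}

Now a probe may vanish on an open set, which permits polynomially many restarts. Take
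\[
\nu=12+10/\theta,\qquad h=K^{-1/(200r)},\qquad M=h^{-1/\nu},\qquad U=10M^2h .
\]
We show that \eqref{eq:hyp} is impossible.

\begin{lemma}\label{lem:step2}
Let $1\le j\le M^2$. Suppose that $s_m\le j-1$ and that $u_k\le3jh$ for all $m\le k\le K$. Then $m$ is quiet, and $u_k\le3(j+1)h$ whenever $s_k\le s_m+1$.
\end{lemma}

\begin{proof}
The index $m$ is quiet because $3jh\le U\le M^{-5}$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take $\psi(p,u)=\chi(u/h-3j-1)$. Its derivatives up to order $r+1$ are $\bigO(h^{-r-1})=o(\Lambda)$, so it is a probe.

If $u_k>U$, then $\psi$ equals $1$ at all three points that appear in $q_k$. Otherwise we use its Lipschitz constant $C/h$. In both cases,
\begin{equation}\label{eq:q}
\big|q_k(\zeta)-(1-\rho_k\zeta)\psi(0,u_k)\big|\le CM^2|\rho_k|\,\mathbf 1\{u_k\le U\}.
\end{equation}
For $k\ge m$ we have $\psi(0,u_k)=0$. By \eqref{eq:u} and \eqref{eq:q}, Lemma~\ref{lem:transfer} applies with $\delta=CM^4\sqrt U$.

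To control the error term of \eqref{eq:q} for $k<m$, we claim that
\begin{equation}\label{eq:err}
\sum_{k<m}\eta_k\pi_k|\rho_k|\,\mathbf 1\{u_k\le U\}\le C\sqrt U .
\end{equation}
For an integer $t\ge0$, let $I_t=\{k<m:\ t\le s_{k+1}-s_m<t+1\}$. The stepsizes in $I_t$ sum to at most $2$. If $I_t$ contributes to \eqref{eq:err}, let $k^*$ be its largest index with $u_{k^*}\le U$. By \eqref{eq:u}, the earlier indices of $I_t$ have $u_k\le e^4U$. By \eqref{eq:u} and \eqref{eq:pi}, they contribute at most $Ce^{-t}\sqrt U$. For $k^*$ itself, Lemmas~\ref{lem:mult} and~\ref{lem:quiet} and \eqref{eq:var} give
\[
\eta_{k^*}\pi_{k^*}\le e^{-t/2}\,\frac{\eta_{k^*}|P_{k^*+1}(3\ii/2)|}{|P_m(3\ii/2)|}\le2e^{-t/2}\sqrt\cE\le2e^{-t/2}\sqrt U .
\]
Summing over $t$ proves \eqref{eq:err}.

We combine Lemma~\ref{lem:transfer} with \eqref{eq:q} and \eqref{eq:err}. By the choice of $\nu$,
\begin{equation}\label{eq:int2}
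\frac12\sum_{k<m}\eta_k\pi_k\psi(0,u_k)\le6M\delta^\theta+CM^2\sqrt U\le M^{-3}.
\end{equation}

Suppose that $u_k>3(j+1)h$ for some $k$ with $s_k\le s_m+1$. Let $\tau=\frac12\log\frac{3j+3}{3j+2}\ge cM^{-2}$. By \eqref{eq:u}, every $k'\ge k$ with $s_{k'}>s_k-\tau$ has $u_{k'}\ge(3j+2)h$. These indices therefore satisfy $k'<m$, $\psi(0,u_{k'})=1$, and $\pi_{k'}\ge e^{-2}$. Their stepsizes sum to at least $\tau$. This contradicts \eqref{eq:int2}.
\end{proof}

Set $m_1=K$, and let $m_{j+1}$ be the smallest index $k$ with $s_k\le s_{m_j}+1$. By \eqref{eq:conc2}, $u_K\le3h$. By induction, Lemma~\ref{lem:step2} applies to $m_j$ for every $j\le M^2$. Each of these $m_j$ is quiet, and hence nonzero. Minimality then gives $s_{m_j}\ge0.98(j-1)$. For $j=\lfloor M^2\rfloor$, this contradicts the bound $s_{m_j}\le2M$ of Lemma~\ref{lem:quiet}. Therefore
\[
\cE>M^2/K=K^{-1+1/(100\nu r)},
\]
which is the second claim of Theorem~\ref{thm:lower}. \qed

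\end{document}
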